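# Blind Separation of Skewed Signals without Spurious Maxima by Relaxing the Whiteness Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract:** A Hebbian rule with the quadratic function $f(y)=y^2$ increases the total skewness $\sum_k E\{y_k^3\}$ of its outputs. We study this contrast for whitened, noiseless mixtures of independent sources. Under the usual constraint $E\{\mathbf y\mathbf y^T\}=\mathbf I$, with as many outputs as sources, it has non-separating local maxima for generic skewness values in every dimension $n\ge2$. We prove that all of them disappear when the constraint is relaxed to $E\{\mathbf y\mathbf y^T\}\preceq\mathbf I$. Every local maximum then extracts as many distinct skewed sources as possible, whatever the numbers of sources and outputs and however unequal the skewness values. We apply this to the averaged dynamics of a parallel learning rule that uses only third-order moments and has no deflation or ordering of the outputs. Suppose that all sources are skewed, that the outputs do not outnumber them, and that a sufficiently small bias term is included. Then the rule converges to exact separation from almost every initial weight matrix of spectral norm less than one. For skewed sources, we also prove that every non-separating fixed point of symmetric FastICA with the quadratic function and exact moments is unstable.

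**Key Words:** blind source separation, skewness, spurious local maxima, global convergence, Hebbian learning.

## 1 Introduction

Blind source separation seeks to recover independent signals from an unknown linear mixture. For asymmetric sources, third-order statistics carry enough information, and a learning rule needs no nonlinearity beyond the square. Choi, Liu and Cichocki [5] showed that uncorrelated outputs of non-zero skewness are separated once $E\{y_iy_j^2\}=0$ for all $i\ne j$. They put the quadratic function into a rule of the EASI type [4], and added lateral connections that enforce these equations at every equilibrium. This identifies the equilibria, but it does not show that learning ever reaches one. The question of global convergence is the subject of this paper.

Global guarantees are known when sources are extracted one at a time [6, 1], or in a fixed hierarchy as in the QR-based power iteration [16]. When all outputs are treated alike, the closest results concern fourth-order statistics. Ge et al. [9] constructed a fourth-order cost without spurious local minima. Zhai et al. [17] conjectured that $\sum q_{kl}^4$ has no spurious local maxima on the orthogonal group. This was proved by Boumal [3] and, independently, by Jin [11]. For third-order statistics, the symmetric fixed-point iteration [10] was recently advocated by Schneider, Grosdos and Uschmajew [15], who refer to convergence analyses of its QR and deflation variants. We know of no result that excludes spurious solutions for the total skewness in arbitrary dimension.

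The direct analogue of the fourth-order theorem is in fact false. On the orthogonal group, the total skewness of skewed sources has a spurious strict local maximum whenever the two smallest skewness magnitudes differ (Section 4.1). Our main theorem shows that the whiteness constraint is the only cause of this failure. On the convex set of weight matrices with $E\{\mathbf y\mathbf y^T\}\preceq\mathbf I$, the local maxima are exactly the separating matrices. No bound on the ratios of the skewness values is needed. For a learning rule, the relaxation amounts to starting from small weights rather than orthogonal ones.

We use the rank-two rotations and the choice of a largest entry that appear in Jin's proof [11]. At fourth order one such rotation suffices, because the remainder term is non-negative and the leading term has a margin. At third order there is no margin, and negative entries belonging to strongly skewed sources contribute a remainder of the wrong sign. The new step combines the rotations of a whole column with the positive semidefiniteness of the Lagrange multiplier, which the relaxation provides. In this combination the harmful terms are dominated, whatever their size.

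## 2 Network Model and Learning Algorithm

Let the $n$ observations be $\mathbf x(t)=\mathbf A\mathbf s(t)$. A linear network with $m$ outputs computes

$$\mathbf y(t)=\mathbf W\mathbf x(t)=\mathbf G\mathbf s(t),\qquad \mathbf G=\mathbf W\mathbf A=[g_{kl}]\in\mathbb R^{m\times n}.\tag{1}$$

We make the following assumptions.

**A1:** The observations have been whitened, so that $\mathbf A$ is orthogonal.

**A2:** The components of $\mathbf s(t)$ are independent at each time.

**A3:** The process $\mathbf s(t)$ is stationary and ergodic. Its components have zero mean, unit variance and finite third moments $\kappa_l=E\{s_l^3\}$.

The next assumption is used only where it is stated.

**A4:** $\kappa_l\ne0$ for every $l$, and $m\le n$.

Changing the sign of a source together with that of a column of $\mathbf A$ does not change the data. We therefore take $\kappa_l\ge0$ throughout. A source is *skewed* if $\kappa_l>0$, and $r$ denotes the number of skewed sources. We write $\mathbf K=\mathrm{diag}\{\kappa_l\}$, and $\circ$ is the Hadamard product.

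The contrast and the set of admissible matrices are

$$J(\mathbf G)=\frac13\sum_kE\{y_k^3\}=\frac13\sum_{k,l}\kappa_lg_{kl}^3,\qquad \mathcal B=\{\mathbf G:\mathbf G\mathbf G^T\preceq\mathbf I\}.\tag{2}$$

Membership of $\mathcal B$ can be checked blindly, since it means that $\mathbf W$ has spectral norm at most one. In a matrix of $\mathcal B$, an entry equal to $1$ is the only non-zero entry of its row and of its column.

We call $\mathbf G\in\mathcal B$ *unmixed* if every entry in the columns of the skewed sources is $0$ or $1$. Each output then either equals one skewed source or contains no skewed source at all. In the second case the output is *idle*. No source is extracted twice. We call $\mathbf G$ *separating* if it is unmixed and extracts $\min(m,r)$ sources. For $m=n=r$, the separating matrices are the permutation matrices.

The basic learning rule is

$$\frac{d\mathbf W}{dt}=\eta\,\{[\mathbf y\circ\mathbf y]\mathbf x^T-\mathbf y[\mathbf y\circ\mathbf y]^T\mathbf W\},\qquad\|\mathbf W(0)\|<1.\tag{3}$$

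Rules of this form are familiar from learning under orthogonality constraints [8, 7]. If $\mathbf W$ is orthogonal, then $\mathbf x^T=\mathbf y^T\mathbf W$, and (3) becomes the third-order part of the feedforward rule of [5], up to the sign of $\mathbf y$. The essential difference here is the initial condition.

Rule (3) may leave an output idle. To prevent this, we add a bias that fades as the weight vector reaches unit length. Let $\mathbf w_k^T$ be the $k$th row of $\mathbf W$, let $\varepsilon\ge0$, and let $\mathbf Z$ have the rows $\mathbf z_k^T$ given by

$$\mathbf z_k=y_k^2\,\mathbf x+\varepsilon\|\mathbf x\|^2\{(1-\|\mathbf w_k\|^2)\mathbf x-2y_k\mathbf w_k\}.$$

The biased rule is

$$\frac{d\mathbf W}{dt}=\eta\,\{\mathbf Z-\mathbf W\mathbf Z^T\mathbf W\}.\tag{4}$$

It reduces to (3) for $\varepsilon=0$.

We analyze the averaged equations, in which the right-hand side is replaced by its expectation. With $\eta$ absorbed into the time scale, (4) becomes

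$$\frac{d\mathbf G}{dt}=\nabla\Phi-\mathbf G(\nabla\Phi)^T\mathbf G,\tag{5}$$

where $\Phi$ is the polynomial

$$J_\varepsilon(\mathbf G)=J(\mathbf G)+\varepsilon\sum_k\Big(1-\sum_lg_{kl}^2\Big)\sum_l\kappa_lg_{kl}.\tag{6}$$

Here we used $E\{y_k\|\mathbf x\|^2\}=\sum_l\kappa_lg_{kl}$.

## 3 Analysis of the Algorithm

### 3.1 Local Maxima of the Total Skewness

Consider first $J$ on a manifold of matrices $\mathbf Q=[q_{kl}]$ with orthonormal rows, with one weight $\kappa_l\ge0$ for each column. A matrix $\boldsymbol\Delta$ is tangent at $\mathbf Q$ if $\boldsymbol\Delta\mathbf Q^T$ is skew-symmetric. The point $\mathbf Q$ is critical if and only if

$$\mathbf N:=(\mathbf Q\circ\mathbf Q)\mathbf K=\mathbf C\mathbf Q\quad\text{with }\mathbf C=\mathbf C^T.\tag{7}$$

In that case $\mathbf C=\mathbf N\mathbf Q^T$. Differentiating $\mathbf Q\mathbf Q^T=\mathbf I$ twice shows that the second derivative of $J$, along any curve through $\mathbf Q$ with velocity $\boldsymbol\Delta$, is

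$$\mathcal H(\boldsymbol\Delta)=2\sum_{k,l}\kappa_lq_{kl}\Delta_{kl}^2-\mathrm{tr}(\mathbf C\boldsymbol\Delta\boldsymbol\Delta^T).\tag{8}$$

A critical point of a function is called a *second-order point* if the second derivative is non-positive in every tangent direction.

We begin with a scalar inequality. Its right-hand side does not depend on $\kappa$, which is why arbitrary skewness ratios can be handled.

**Lemma 1** *Let $q>0$, $\kappa\ge0$ and $0<x\le1$. Let $t$ be a random variable with finitely many values, all satisfying $\kappa t\le q$. Write $\langle\cdot\rangle$ for its expectation and $d=\langle t\rangle$. Let $t_*$ be a value taken with probability at least $x$, and put $\varphi(t)=(q-\kappa t)\,t\,(t-2d)$. Then*

$$5\varphi(t_*)+2\langle\varphi(t)\rangle-8\kappa d\langle t^2\rangle\ \ge\ -(15-5x)\,q\,d^2.\tag{9}$$

**Proof of Lemma 1:**

i) Let $d<0$. The value $\varphi(t_*)$ can be negative only if $t_*=ud$ with $0<u<2$. In that case

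$$\varphi(t_*)=-qd^2u(2-u)-\kappa|d|^3u^2(2-u)\ge-qd^2-\tfrac{32}{27}\kappa|d|^3.$$

We also have

$$\langle\varphi\rangle=\langle(q-\kappa t)(t-d)^2\rangle-(q-\kappa d)d^2\ge-qd^2-\kappa|d|^3$$

and $-\kappa d\langle t^2\rangle\ge\kappa|d|^3$. Since $5\cdot\frac{32}{27}+2<8$, the left side of (9) is at least $-7qd^2$.

ii) Let $d\ge0$. From $(t+d)^2=t(t-2d)+4dt+d^2$ we get

$$\langle\varphi\rangle-4\kappa d\langle t^2\rangle=\langle(q-\kappa t)(t+d)^2\rangle-5qd^2+\kappa d^3.$$

Keep only the contribution of $t_*$ to the expectation on the right, and drop $\kappa d^3$. The left side of (9) is then at least

$$(q-\kappa t_*)\,\beta-10qd^2,\qquad\text{where }\beta=5t_*(t_*-2d)+2x(t_*+d)^2.$$

If $\beta\ge0$, we are done. If $\beta<0$, then $t_*>0$, so that $0\le q-\kappa t_*\le q$. Minimizing the quadratic $\beta$ over $t_*$ gives

$$\beta\ge-\frac{25-30x}{5+2x}\,d^2\ge-5(1-x)d^2,$$

and (9) follows. □

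**Lemma 2** *Let $\mathbf Q$ have orthonormal rows and be a second-order point of $J$. Suppose that the matrix $\mathbf C$ in (7) is positive semidefinite. Then $q_{kl}\in\{0,1\}$ whenever $\kappa_l>0$.*

**Proof of Lemma 2:**

Suppose first that $\kappa_lq_{kl}\le0$ for all $k,l$. Then $\mathrm{tr}\,\mathbf C=\sum\kappa_lq_{kl}^3\le0$. Hence $\mathbf C=\mathbf 0$ and $\mathbf N=\mathbf 0$, and the assertion holds.

Otherwise, let $\kappa_jq_{ij}>0$ be the largest of the numbers $\kappa_lq_{kl}$. It is enough to show that $q_{ij}=1$. Row $i$ and column $j$ then split off from $\mathbf Q$ and $\mathbf N$, and $\mathbf C=\mathbf N\mathbf Q^T$ splits accordingly. The remaining block satisfies the same hypotheses, so induction on the number of rows finishes the proof.

*Step 1: Notation.* Divide all weights by $\kappa_j$, so that $\kappa_j=1$, and put $q=q_{ij}$. Then

$$\kappa_lq_{kl}\le q\quad\text{for all }k,l.$$

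Let $\mathbf c$ be the $j$th column of $\mathbf Q$, and let $\mathbf p=\mathbf c\circ\mathbf c$ and $\mathbf d=\mathbf Q^T\mathbf p$. The entries of $\mathbf p$ sum to at most one. To obtain a probability distribution, add an index $k=0$ with

$$p_0=1-\|\mathbf c\|^2,\qquad c_0=0,\qquad q_{0l}=0\ \text{ for all }l.$$

Write $\langle a\rangle=\sum_{k\ge0}p_ka_k$, and define

$$\mu=\langle c\rangle,\qquad v=\langle c^2\rangle-\mu^2,\qquad\delta_k=q-c_k\ge0,\qquad\lambda=\langle\delta\rangle=q-\mu.$$

The number $d_l=\langle q_{\cdot l}\rangle$ is the mean of column $l$, and $d_j=\mu$. Since the rows are orthonormal, $\|\mathbf d\|^2=\|\mathbf p\|^2=\langle c^2\rangle$. Thus

$$\mathbf Q\mathbf d=\mathbf p,\qquad\sum_{l\ne j}d_l^2=v.\tag{10}$$

*Step 2: Positivity of the multiplier.* By (7), $\mathbf C\mathbf c=\mathbf p\ne\mathbf 0$. As $\mathbf C\succeq\mathbf 0$, it follows that $\mu=\mathbf c^T\mathbf C\mathbf c>0$. The Cauchy–Schwarz inequality for $\mathbf C$ gives

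$$\sum_l\kappa_ld_l\langle q_{\cdot l}^2\rangle=\mathbf p^T\mathbf C\mathbf p\ge\frac{(\mathbf p^T\mathbf C\mathbf c)^2}{\mathbf c^T\mathbf C\mathbf c}=\frac{\langle c^2\rangle^2}{\mu}.$$

The term $l=j$ on the left equals $\mu\langle c^2\rangle$. With $b=\langle c^2\rangle/\mu$, we obtain

$$\sum_{l\ne j}\kappa_ld_l\langle q_{\cdot l}^2\rangle\ge b\,v.\tag{11}$$

*Step 3: Test directions.* For $k\ge1$, let $\mathbf r_k^T$ be the $k$th row of $\mathbf Q$, and put

$$\boldsymbol\Delta_k=\mathbf e_k\mathbf e_j^T-\mathbf c\,\mathbf r_k^T,$$

where $\mathbf e_k$ and $\mathbf e_j$ are coordinate vectors. This matrix is tangent, because $\boldsymbol\Delta_k\mathbf Q^T=\mathbf e_k\mathbf c^T-\mathbf c\,\mathbf e_k^T$. The sum and the trace in (8) are respectively

$$c_k-2c_k^3+\sum_l\kappa_lq_{kl}^2d_l\qquad\text{and}\qquad\sum_l\kappa_lq_{kl}^3+\mu-2c_k^3.$$

Hence $T_k=\mathcal H(\boldsymbol\Delta_k)$ satisfies

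$$0\ge T_k=2c_k(1-c_k^2)-\mu+\sum_l\kappa_lq_{kl}^2(2d_l-q_{kl}).$$

Let $\varphi_l(t)=(q-\kappa_lt)\,t\,(t-2d_l)$. By (10), $\sum_lq_{kl}(q_{kl}-2d_l)=1-2c_k^2$. Therefore

$$T_k=\lambda-2\delta_k(1-c_k^2)+\sum_l\varphi_l(q_{kl}).\tag{12}$$

Define $T_0$ by the same formula. Then $T_0=\lambda-2q<0$, so $T_k\le0$ for all $k\ge0$.

The term $l=j$ in (12) is $\delta_kc_k(c_k-2\mu)$. Taking $k=i$ in (12), and also averaging (12) over $k$, we get

$$\lambda+\sum_{l\ne j}\varphi_l(q_{il})\le0,\tag{13}$$

$$-\lambda+\langle\delta c(3c-2\mu)\rangle+\sum_{l\ne j}\langle\varphi_l(q_{\cdot l})\rangle\le0.\tag{14}$$

*Step 4: Combination.* Add five times (13), twice (14), and eight times (11) written in the form $bv-\sum_{l\neq j}\kappa_ld_l\langle q_{\cdot l}^2\rangle\le0$. For each $l\ne j$, the terms involving column $l$ form the left side of (9) with $t=q_{\cdot l}$ and $t_*=q_{il}$. Lemma 1 applies with $x=p_i=q^2$. Using (10), we find

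$$3\lambda+6\langle\delta c^2\rangle-4\mu\langle\delta c\rangle+\{8b-(15-5q^2)q\}\,v\le0.\tag{15}$$

Only the column $\mathbf c$ appears in this inequality.

Suppose that $\lambda>0$, and put $\theta=\langle\delta c\rangle/\lambda$. Since $\delta\ge0$, the Cauchy–Schwarz inequality gives $\langle\delta c^2\rangle\ge\lambda\theta^2$. From $\langle\delta c\rangle=q\mu-\langle c^2\rangle$ we get

$$v=\lambda(\mu-\theta),\qquad b=q-\lambda\theta/\mu.$$

Put $M=(7-5q^2)q$, and note that $M\ge2q\ge2\mu$. Using $\theta(\mu-\theta)\le\mu^2/4$, the left side of (15) divided by $\lambda$ is at least

$$\begin{aligned}&3+6\theta^2-4\mu\theta-M(\mu-\theta)-\frac{8\lambda}{\mu}\,\theta(\mu-\theta)\\&\qquad\ge\ 3-M\mu-2\mu\lambda+6\theta^2+(M-4\mu)\theta\\&\qquad\ge\ 3-Mq-\frac{(M-4\mu)^2}{24}.\end{aligned}\tag{16}$$

For $0<q\le1$, the maximum of $Mq$ is $49/20$, and the maximum of $M^2$ is $1372/135<12$. Moreover $-2\le M-4\mu\le M$. So (16) exceeds $3-\frac{49}{20}-\frac12>0$, which contradicts (15). Hence $\lambda=0$.

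*Step 5: The equality case.* Since $\lambda=0$, we have $c_k=q$ whenever $p_k>0$. In particular $p_0=0$ and $v=0$, so $d_l=0$ for $l\ne j$. For any $k$ with $p_k>0$, (12) now reads

$$0\ge T_k=\sum_{l\ne j}(q-\kappa_lq_{kl})\,q_{kl}^2.$$

Every term is non-negative. Thus every non-zero entry of row $k$ satisfies $\kappa_lq_{kl}=q$ and is positive. Two such rows would have inner product at least $q^2>0$, so there is only one. Since $\|\mathbf c\|=1$, we conclude that $q=1$. □

We now show that the relaxation supplies the hypothesis $\mathbf C\succeq\mathbf 0$. Let

$$\mathcal S=\{\mathbf Q=[\mathbf G,\ \mathbf S]:\ \mathbf S\in\mathbb R^{m\times m},\ \mathbf G\mathbf G^T+\mathbf S\mathbf S^T=\mathbf I\}.\tag{17}$$

This is a compact manifold of matrices with orthonormal rows, and their first blocks fill $\mathcal B$. Functions of $\mathbf G$ are regarded as functions on $\mathcal S$. For $J$, this means giving weight zero to the $m$ added columns. The next proof uses the rank-deficiency argument known from low-rank semidefinite programming [12].

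**Lemma 3** *If $[\mathbf G,\mathbf S]$ is a second-order point of $J$ on $\mathcal S$, then $\mathbf G$ is unmixed.*

**Proof of Lemma 3:**

The last $m$ columns of (7) give $\mathbf C\mathbf S=\mathbf 0$. Suppose that $\mathbf C$ has a unit eigenvector $\mathbf u$ with a negative eigenvalue. Then $\mathbf u^T\mathbf S=\mathbf 0$. The square matrix $\mathbf S$ is therefore singular, and $\mathbf S\mathbf a=\mathbf 0$ for some unit vector $\mathbf a$.

The matrix $\boldsymbol\Delta=[\mathbf 0,\ \mathbf u\mathbf a^T]$ satisfies $\boldsymbol\Delta\mathbf Q^T=\mathbf 0$, so it is tangent. But $\mathcal H(\boldsymbol\Delta)=-\mathbf u^T\mathbf C\mathbf u>0$, a contradiction. Thus $\mathbf C\succeq\mathbf 0$, and Lemma 2 applies. □

**Theorem 1 (Main Theorem)** *Assume A1 through A3, with arbitrary $m$, $n$ and skewness values. A matrix $\mathbf G$ is a local maximum of $\sum_kE\{y_k^3\}$ subject to $E\{\mathbf y\mathbf y^T\}\preceq\mathbf I$ if and only if it is separating. If $m\ge r$, every local maximum is global.*

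**Proof of Main Theorem:**

i) $\Rightarrow$: Extend $\mathbf G$ to $\mathbf Q\in\mathcal S$. Then $\mathbf Q$ is a local maximum on $\mathcal S$, so $\mathbf G$ is unmixed by Lemma 3. Suppose that fewer than $\min(m,r)$ sources are extracted. Then some output $k$ is idle, and the column $l$ of some skewed source is zero. Replace row $k$ of $\mathbf Q$ by $\mathbf r_k^T\cos\tau+\mathbf e_l^T\sin\tau$. The rows remain orthonormal, and $J$ increases by $\frac13\kappa_l\sin^3\tau$. For small $\tau>0$ this is a contradiction.

ii) $\Leftarrow$: Every column of a matrix in $\mathcal B$ has norm at most one, so $3J\le\sum_l\kappa_l$. If $m\ge r$, separating matrices attain this bound. If $m<r$, each row of a separating matrix is some $\mathbf e_j^T$ with $\kappa_j>0$. A nearby row $\mathbf g^T$ with $\|\mathbf g\|\le1$ satisfies

$$\sum_l\kappa_lg_l^3\le\kappa_j-\kappa_j(1-g_j^2)+(1-g_j^2)^{3/2}\max_l\kappa_l\le\kappa_j.$$

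Hence the matrix is a local maximum. □

### 3.2 Convergence of the Learning Rules

We use three standard facts about the gradient flow of a polynomial on $\mathcal S$ with respect to an analytic metric.

- **F1:** Every trajectory converges to a single critical point [14].
- **F2:** Under a $C^1$ diffeomorphism of a manifold, the points whose iterates converge to a fixed point with an eigenvalue of modulus greater than one form a null set [13]. Applied to the time-one map, this shows that almost every trajectory converges to a second-order point.
- **F3:** There are finitely many critical values, by the semi-algebraic Sard theorem [2].

**Lemma 4** *Let $\Phi(\mathbf G)$ be any polynomial.*

*(a) Every solution of (5) that starts in $\mathcal B$ stays in $\mathcal B$ and converges.*

*(b) For almost every starting point in $\mathcal B$, the limit is the first block of a second-order point of $\Phi$ on $\mathcal S$.*

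*(c) Every equilibrium that is Lyapunov stable within $\mathcal B$ is a local maximum of $\Phi$ on $\mathcal B$.*

**Proof of Lemma 4:**

Put $\mathbf D=[\nabla\Phi,\ \mathbf 0]$. The gradient flow of $\Phi$ for the canonical metric of $\mathcal S$ is $d\mathbf Q/dt=\mathbf D-\mathbf Q\mathbf D^T\mathbf Q$ [8]. Its first block is (5). Thus (a) follows from F1.

The map $(\mathbf G,\mathbf O)\mapsto[\mathbf G,\ (\mathbf I-\mathbf G\mathbf G^T)^{1/2}\mathbf O]$ is a diffeomorphism from $\{\|\mathbf G\|<1\}\times O(m)$ onto an open subset of $\mathcal S$. The boundary of $\mathcal B$ is a null set. Hence (b) follows from F2 and Fubini's theorem.

For (c), suppose that an equilibrium $\mathbf G_*$ is not a local maximum. By F3, there is $\gamma>0$ such that no critical value lies strictly between $\Phi(\mathbf G_*)$ and $\Phi(\mathbf G_*)+\gamma$. There are points of $\mathcal B$ arbitrarily close to $\mathbf G_*$ with $\Phi>\Phi(\mathbf G_*)$. Since $\Phi$ does not decrease along trajectories, their limits satisfy $\Phi\ge\Phi(\mathbf G_*)+\gamma$. These trajectories leave a fixed neighbourhood of $\mathbf G_*$. □

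**Theorem 2** *Assume A1 through A3.*

*(a) For the averaged rule (3), every stable equilibrium in $\mathcal B$ is separating. For almost every $\mathbf W(0)$ with $\|\mathbf W(0)\|<1$, the matrix $\mathbf G(t)$ converges to an unmixed matrix.*

*(b) Assume also A4, and let $\min_l\kappa_l\ge\rho\max_l\kappa_l$ with $\rho>0$. There is $\varepsilon_0=\varepsilon_0(m,n,\rho)>0$ with the following property. For $0<\varepsilon<\varepsilon_0$ and almost every $\mathbf W(0)$ with $\|\mathbf W(0)\|<1$, the averaged rule (4) makes $\mathbf G(t)$ converge to a separating matrix.*

**Proof of Theorem 2:**

Part (a) follows from Lemmas 3 and 4 and Theorem 1.

By Lemma 4, part (b) follows if every second-order point of $J_\varepsilon$ on $\mathcal S$ has a separating first block. Since $J_\varepsilon$ is linear in $\mathbf K$, we may assume that $\rho\le\kappa_l\le1$.

Suppose that no suitable $\varepsilon_0$ exists. Then there is a sequence of values $\varepsilon>0$ tending to zero, with weights $\mathbf K$ and second-order points $\mathbf Q=[\mathbf G,\mathbf S]$ such that $\mathbf G$ is not separating. We omit the index of the sequence, and all $O$ and $o$ symbols refer to it. By compactness we may assume that $\mathbf K\to\mathbf K_*$ and $\mathbf Q\to\mathbf Q_*=[\mathbf G_*,\mathbf S_*]$.

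The first- and second-order conditions pass to the limit, so $\mathbf Q_*$ is a second-order point of $J$ with weights $\mathbf K_*$. By Lemma 3, every entry of $\mathbf G_*$ is $0$ or $1$. The gradient $\mathbf N_\varepsilon=\nabla J_\varepsilon$ has the entries

$$\nu_{kl}=\kappa_lg_{kl}^2+\varepsilon\Big\{\kappa_l\Big(1-\sum_bg_{kb}^2\Big)-2g_{kl}\sum_b\kappa_bg_{kb}\Big\}.\tag{18}$$

i) Suppose that $\mathbf G_*$ has no zero row, so that $\mathbf S_*=\mathbf 0$. Tangent matrices at $\mathbf Q_*$ vanish at the positions of the ones, and $\mathbf C$ is a positive diagonal matrix. By (8), $\mathcal H$ is negative definite. The implicit function theorem shows that $J_\varepsilon$ has only one critical point near $\mathbf Q_*$ when $(\varepsilon,\mathbf K)$ is near $(0,\mathbf K_*)$.

By (18), the gradient at $\mathbf G_*$ is a diagonal matrix times $\mathbf G_*$, for every $\varepsilon$ and $\mathbf K$. So that critical point is $\mathbf Q_*$ itself. Eventually $\mathbf G=\mathbf G_*$, which is separating, a contradiction.

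ii) Suppose that $\mathbf G_*$ has a zero row. Since $m\le n$, it also has a zero column. Let $\mathcal M$ be the set of positions of its ones, and put

$$\zeta=\max\{|g_{kl}|:(k,l)\notin\mathcal M\}\to0.$$

Outside $\mathcal M$ we have $\nu_{kl}=O(\zeta^2+\varepsilon)$. On $\mathcal M$ we have $\nu_{kl}=\kappa_l+o(1)$. Criticality gives $\mathbf N_\varepsilon=\mathbf C\mathbf G$ with $\mathbf C=\mathbf N_\varepsilon\mathbf G^T$ symmetric, and hence

$$\mathbf N_\varepsilon=\mathbf G\mathbf N_\varepsilon^T\mathbf G,\qquad\mathbf N_\varepsilon=\mathbf N_\varepsilon\mathbf G^T\mathbf G.\tag{19}$$

Let $(k,l)\notin\mathcal M$. The first identity reads $\nu_{kl}=\sum_{a,b}g_{kb}\nu_{ab}g_{al}$. A term with $(a,b)\in\mathcal M$ and with $a=k$ or $b=l$ equals $(\kappa_b+o(1))g_{kl}$. Every other term is $O(\zeta^2+\varepsilon)$. Therefore

$$g_{kl}=O(\zeta^2+\varepsilon)\quad\text{if row }k\text{ or column }l\text{ of }\mathbf G_*\text{ is non-zero}.\tag{20}$$

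If both are zero, the second identity in (19) gives $\nu_{kl}=O((\zeta^2+\varepsilon)\zeta)$, while (18) gives $\nu_{kl}=\kappa_lg_{kl}^2+\varepsilon(\kappa_l+o(1))$. Thus

$$g_{kl}^2+\varepsilon=O(\zeta^3).\tag{21}$$

At least one position is of this second kind, so $\varepsilon=O(\zeta^3)$. Now (20) and (21) give $\zeta=O(\zeta^{3/2})$. Hence eventually $\zeta=0$, and then $\varepsilon=0$. This is again a contradiction. □

The bias leaves no residual cross-talk, since the limit in (b) is exactly separating. The conclusion also persists, approximately, for estimated moments.

**Corollary 1** *Under the assumptions of Theorem 2(b), fix $\varepsilon\in(0,\varepsilon_0)$ and $\gamma>0$. Replace the expectation of (4) by its average over $T$ samples. With probability one, for all large $T$ and almost every $\mathbf W(0)$ with $\|\mathbf W(0)\|<1$, the matrix $\mathbf G(t)$ converges to a limit within distance $\gamma$ of a separating matrix.*

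**Proof of Corollary 1:**

The sample rule is (5) for a polynomial $\Phi_T$. By A3, its coefficients converge almost surely to those of $J_\varepsilon$. Every accumulation point of second-order points of $\Phi_T$, as $T\to\infty$, is therefore a second-order point of $J_\varepsilon$. Its first block is separating by the preceding proof. Compactness of $\mathcal S$ and Lemma 4 give the result. □

### 3.3 The Fixed-point Algorithm

Let $m=n$. For $f(y)=y^2$ we have $E\{f'(y_k)\}=0$, so symmetric FastICA [10] takes the form

$$\mathbf W\leftarrow(\mathbf V\mathbf V^T)^{-1/2}\mathbf V,\qquad\mathbf V=E\{[\mathbf y\circ\mathbf y]\mathbf x^T\}.\tag{22}$$

It is defined where $\mathbf V$ is nonsingular. This is also the PolarPSA iteration of [15]. Its iterates are orthogonal, but the polar decomposition supplies the positivity required by Lemma 2.

**Corollary 2** *Assume A1 through A4 and $m=n$. At every non-separating fixed point of (22), the derivative of the iteration has a real eigenvalue greater than one. At every separating matrix, the derivative is zero.*

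**Proof of Corollary 2:**

At a fixed point, $\mathbf Q=\mathbf W\mathbf A$ satisfies (7) with $\mathbf C$ positive definite. Let $\mathcal L$ be the derivative of the iteration. Differentiating the polar decomposition in a tangent direction $\boldsymbol\Delta$ gives

$$2(\mathbf Q\mathbf K)\circ\boldsymbol\Delta=\dot{\mathbf C}\mathbf Q+\mathbf C\,\mathcal L\boldsymbol\Delta,\qquad\dot{\mathbf C}=\dot{\mathbf C}^T.$$

The matrix $\dot{\mathbf C}\mathbf Q$ is orthogonal to every tangent matrix $\boldsymbol\Delta'$. Hence

$$\mathrm{tr}\{\mathbf C(\mathcal L\boldsymbol\Delta)\boldsymbol\Delta'^T\}=2\sum_{k,l}\kappa_lq_{kl}\Delta_{kl}\Delta'_{kl}.\tag{23}$$

So $\mathcal L$ is self-adjoint for the inner product $\mathrm{tr}(\mathbf C\boldsymbol\Delta\boldsymbol\Delta'^T)$. If $\mathbf Q$ is not a permutation matrix, Lemma 2 gives a direction with $\mathcal H(\boldsymbol\Delta)>0$. By (8) and (23), its Rayleigh quotient exceeds one. At a permutation matrix, the right side of (23) vanishes. □

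## 4 Examples

The following exact examples show that neither the relaxation nor the bias can be omitted.

### 4.1 Example 1: Spurious Maxima under the Whiteness Constraint

Let $m=n\ge2$ and $0<\kappa_1<\kappa_2$, with $\kappa_l\ge\kappa_2$ for $l\ge3$. Consider

$$\mathbf G=\begin{bmatrix}\mathbf R&\mathbf 0\\\mathbf 0&\mathbf I\end{bmatrix},\qquad\mathbf R=\begin{bmatrix}a&b\\-b&a\end{bmatrix},\qquad(a,b)=(\cos\phi,\sin\phi).\tag{24}$$

The block $\mathbf R$ contributes $\frac13\{(\kappa_1+\kappa_2)a^3+(\kappa_2-\kappa_1)b^3\}$ to $J$. Choose $\phi$ such that

$$(\kappa_1+\kappa_2)a=(\kappa_2-\kappa_1)b=-h\quad\text{with }h>0.$$

The first derivative of $J$ in $\phi$ is then zero, and the second is $-h$. Thus (7) holds with a block-diagonal matrix $\mathbf C$, whose blocks are $\mathbf C_2=(\mathbf R\circ\mathbf R)\,\mathrm{diag}\{\kappa_1,\kappa_2\}\,\mathbf R^T$ and $\kappa_3,\dots,\kappa_n$.

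We have $\|\mathbf C_2\|<\kappa_2$. Indeed, $\mathbf R\circ\mathbf R$ has norm one, the diagonal factor attains its norm only at $\pm\mathbf e_2$, and $\|(\mathbf R\circ\mathbf R)\mathbf e_2\|<1$.

Let $\boldsymbol\Delta=\mathbf X\mathbf G$ with $\mathbf X$ skew-symmetric, and put $\boldsymbol\xi_l=(X_{1l},X_{2l})^T$. Equation (8) gives

$$\mathcal H(\boldsymbol\Delta)=-hX_{12}^2-\sum_{l\ge3}\boldsymbol\xi_l^T(\mathbf C_2+\kappa_l\mathbf I)\boldsymbol\xi_l-\sum_{3\le k<l}(\kappa_k+\kappa_l)X_{kl}^2.$$

This form is negative definite. Hence (24) is a non-separating strict local maximum on the orthogonal group. Under the averaged rule (3), it attracts all nearby orthogonal initial states.

For the skewness values $0.04$, $1.05$ and $1.97$ of the speech experiment in [5], we get $(a,b)\approx(-0.68,-0.73)$. The two speech signals are then mixed in nearly equal proportions. In $\mathcal B$ the trap disappears, because the block $\mathbf R$ contributes $-h/3$ to $J$ and shrinking it increases the contrast.

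### 4.2 Example 2: An Idle Output

For $m=n=1$ and $\kappa>0$, the averaged rule (4) is

$$\frac{dg}{dt}=\kappa(1-g^2)\{g^2+\varepsilon(1-3g^2)\}.\tag{25}$$

If $\varepsilon=0$, every initial value in $(-1,0)$ converges to the idle state $g=0$. This state is unstable, but it attracts from one side. So "unmixed" cannot be replaced by "separating" in the second statement of Theorem 2(a). If $0<\varepsilon<1/2$, the right side of (25) is positive on $(-1,1)$, and every initial value in that interval converges to $g=1$.

## 5 Conclusion

For whitened noiseless mixtures, the total skewness has no spurious local maxima once the output covariance is only required to be at most the identity. This holds for all numbers of sources and outputs and for all skewness values, although the same contrast generically has spurious maxima on the orthogonal group.

When all sources are skewed and the outputs do not outnumber them, the averaged parallel quadratic rule with a small bias separates the sources from almost every initial state of norm less than one. For skewed sources, the quadratic symmetric fixed-point algorithm has no stable spurious fixed point.

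The threshold $\varepsilon_0$ was obtained by compactness and is not explicit. We have not bounded the convergence time or analyzed the sample-by-sample recursion. For the iteration (22), we have not excluded attractors other than fixed points.
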